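# On Minimax Estimation of the Selected Treatment Mean over All Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**: One of $k$ normal treatments with a common unknown variance is selected, and its mean is estimated after it has received $N=n_1+n_2$ observations. For two treatments and the natural selection rule, Masihuddin and Misra (2023) obtained the uniformly minimum variance conditionally unbiased estimator (UMVCUE) and showed that the minimax scaled risk is $1/N$. We solve the minimax problem for large $k$, with sharp constants, jointly over estimators and adaptive designs. If the risk is at most $1/(N-m)$, then, under every increasing loss, the worst-case shortfall of the selected mean from the best mean is asymptotically no better than $\sigma\sqrt{2\log k/m}$ times a $Beta(1,2)$ variable. When $m=o(n_1)$, one explicit procedure attains this distribution. Under a bound on the probability of a poor selection, we also find the minimax risk when a fixed fraction of the first stage is lost, and show that a UMVCUE attains it. For two treatments, the maximum likelihood estimator is the unique minimax estimator under every location invariant design.

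*AMS 2010 SUBJECT CLASSIFICATIONS:* 62F07 · 62F10 · 62C20

## 1 Introduction

A trial with treatment selection must choose a good treatment and report its effect accurately. The two aims compete, because the data that drive the choice are biased by it.

Cohen and Sackrowitz (1989) removed this bias by Rao-Blackwellizing the second stage data. Their UMVCUE was extended by Stallard and Kimani (2018), Robertson and Glimm (2019) and Masihuddin and Misra (2023). The last paper also shows that, for two treatments, the maximum likelihood estimator (MLE) is minimax with risk $1/(n_1+n_2)$, and admissible among equivariant estimators. Thus choosing between two treatments costs no observations. For three or more treatments the MLE is not minimax under the natural rule; see Sackrowitz and Samuel-Cahn (1986) for one stage and Lu et al. (2013) for two.

These results take the selection rule as given. Tian and Taylor (2018) and Rasines and Young (2023) showed that randomized selection preserves information, and Bakshi et al. (2026) balance selection quality against interval length using an exponential mechanism. Xu et al. (2025) optimize treatment allocation for a combined selection and estimation criterion. To our knowledge, the smallest unconditional mean squared error compatible with a given quality of selection has not been determined.

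We determine it as $k\to\infty$. To keep the expected shortfall below $\sigma\Delta$, sample splitting gives up about $2\log k/\Delta^2$ observations on the selected treatment. When the first stage is long, the unavoidable loss is one ninth of this number. If instead the shortfall may exceed $\sigma\Delta$ with probability $\delta$, the fraction is $(1-\sqrt\delta)^2$.

Section 2 sets up the problem, treats $k=2$ and proves two lemmas. Section 3 gives the optimal distribution of the shortfall. Section 4 allows the loss to be comparable with the sample size and establishes the optimality of the UMVCUE.

## 2 Estimation of the selected treatment mean

We use the following notation:

- $k\ge2$, $n_1\ge2$ and $n_2\ge0$ are integers, $N=n_1+n_2$, and $L=2\log k$;
- treatment $i$ gives independent normal responses with mean $\mu_i$ and variance $\sigma^2$, and $\theta=(\mu_1,\dots,\mu_k,\sigma)$ is unknown;
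- $B$ has the $Beta(1,2)$ density $2(1-z)$ on $(0,1)$, so $\mathbb P(B>z)=(1-z)^2$ and $\mathbb EB=1/3$.

In its first stage, a *design* takes at most $n_1$ observations on each treatment, in any sequential and possibly randomized manner, and selects an index $Q$. It then brings the sample size of treatment $Q$ up to $N$. The MLE $d_M$ is the mean of these $N$ observations.

A *procedure* is a design together with an estimator $d$. Its risk and its *shortfall* are
$$R(\theta,d)=\mathbb E_\theta\Big(\frac{d-\mu_Q}{\sigma}\Big)^2,\qquad D=\frac{\max_i\mu_i-\mu_Q}{\sigma}.$$
For $0\le m<N$, a procedure *loses at most $m$ observations* if $\sup_\theta R(\theta,d)\le1/(N-m)$. Some requirement on $D$ is needed, since a design that ignores the data loses nothing.

The benchmark is sample splitting, which selects the largest mean of the first $m$ observations and averages the remaining $N-m$. Its risk is $1/(N-m)$. Suppose one mean exceeds $k-1$ equal means by $z\sigma\sqrt{L/m}$, with $z<1$ fixed. Then splitting misses the best treatment with probability tending to one as $k\to\infty$.

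### 2.1 The minimax and admissible estimator for two treatments

The next theorem contains Theorems 3.1 and 3.2 of Masihuddin and Misra (2023). Its proof uses the classical two-dimensional admissibility argument (Stein, 1956; Brown, 1971).

**Theorem 2.1.** *Let $k=2$, and suppose that $\mathbb P_\theta(Q=1)$ depends on the means only through $\mu_1-\mu_2$. Then $R(\theta,d_M)\equiv1/N$, and any estimator with maximum risk at most $1/N$ equals $d_M$ almost surely. Hence $d_M$ is the unique minimax estimator and is admissible among all estimators.*

*Proof.* Fix $\sigma$, and take it as the unit. Let $p_i=\mathbb P_\mu(Q=i)$. On $\{Q=i\}$ the score for $\mu_i$ is $N(d_M-\mu_i)$. Differentiating twice gives
$$R(\theta,d_M)=\frac1N+\frac{\partial_1^2p_1+\partial_2^2p_2}{N^2}=\frac1N,$$
because $p_2=1-p_1$ and $\partial_1^2p_1=\partial_2^2p_1$.

Suppose $d_M+\psi$ has risk at most $1/N$. Put $e(\mu)=\mathbb E_\mu\psi^2\le4/N$ and $a_i(\mu)=\mathbb E_\mu[\psi I(Q=i)]$. Then $|a|^2\le e$, and the risk inequality reads $e+(2/N)\operatorname{div}a\le0$. Multiply by $\varphi^2$, where $\varphi$ is Lipschitz with compact support in $\mathbb R^2$. Integration by parts and the Cauchy-Schwarz inequality give
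$$\int\varphi^2e\le16N^{-2}\int|\nabla\varphi|^2 .$$
For $\varphi(\mu)=\min\{1,(2-\log|\mu|/\log r)_+\}$, the last integral is $2\pi/\log r$. Letting $r\to\infty$ gives $e=0$ almost everywhere. The laws $\mathbb P_\theta$ are mutually absolutely continuous, so $\psi=0$ almost surely. ∎

### 2.2 A Bayes bound and a risk identity

Our lower bounds use the following priors. Part (ii) is a posterior form of the van Trees inequality (see Gill and Levit, 1995).

**Lemma 2.1.** *Let $v$ be a fixed bounded function, zero on $(-\infty,0)$ and nonincreasing on $[0,\infty)$. Suppose that $H(y)=\int_0^y(y-z)v(z)\,dz$ has maximum value $1/2$. For $b>0$, put $m=L/b^2$, $\sigma=1$ and $\mu_i=-by_i$, where the $y_i$ are independent with density proportional to $\exp\{LH(y)+\sqrt L\,y\}$.*

*(i) For each $\eta>0$, $\mathbb P(L^{-1/3}\le\min_iy_i\le\eta)\to1$ as $k\to\infty$.*

*(ii) Let $\bar v$ be the posterior mean of $v(y_Q)$. For every procedure, $N-m\bar v>0$ and*
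$$\sup_\theta R(\theta,d)\ge\mathbb E\frac1{N-m\bar v}\ge\frac1{N-m\,\mathbb Ev(y_Q)}.$$

*Proof.* (i) Let $y^*>0$ maximize $H$. On $[0,\infty)$ the function $H'$ is concave and vanishes at $0$ and $y^*$. So $H$ increases strictly on $[0,y^*]$, and beyond $y^*$ the function $v$ lies between two negative constants. Since $e^{L/2}=k$, the normalizing constant has exact order $kL^{-1/2}e^{\sqrt Ly^*}$. Therefore, for $\eta<y^*$,
$$k\,\mathbb P(y_1<L^{-1/3})\le e^{O(L^{1/3})-\sqrt Ly^*}\to0,\qquad k\,\mathbb P(y_1\le\eta)\ge e^{LH(\eta/2)-O(\sqrt L)}\to\infty .$$

(ii) The sampling and selection probabilities do not involve $\mu$. Thus the posterior density of $\mu_Q$ is proportional to its prior density times $e^{-N(\mu-d_M)^2/2}$. Write it as $e^{-\psi}$, so that $\psi''(\mu)=N-mv(-\mu/b)$. Under this density, integration by parts gives
$$\operatorname{Cov}(\mu,\psi')=1,\qquad\mathbb E\psi'^2=\mathbb E\psi''=N-m\bar v .$$
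By the Cauchy-Schwarz inequality, the posterior variance is at least $1/(N-m\bar v)$. Average and apply Jensen's inequality. ∎

Our constructions are ordinary two-stage designs with $k\ge6$. Each treatment receives $n_1$ observations, with mean $\bar X_i$, and the second stage mean is $\bar Y$. Terms involving $\bar Y$ are omitted when $n_2=0$.

Let $S_1^2$ and $S_2^2$ be the pooled first stage variances of the first $\lfloor k/2\rfloor$ treatments and of the others. Their degrees of freedom $\nu_1,\nu_2$ are at least $\lfloor k/2\rfloor$. For a constant $b>0$, put $x_i=\bar X_i/(bS_1)$. The selection rule draws an output $O$ from a density $f(o\mid x)$, and $Q$ is a function of $O$. Given a function $h(o,x)$, define
$$d_1=\bar X_Q-\frac{S_2^2}{n_1bS_1}\,h(O,x).\tag{2.1}$$
These procedures are scale equivariant, so we take $\sigma=1$ when analysing them. We write $\partial$ for $\partial/\partial x_{Q(o)}$ with $o$ held fixed.

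**Lemma 2.2.** *Suppose that $f$, $\partial f$ and $fh$ are locally Lipschitz in $x_{Q(o)}$, and that the integrals over $o$ of $|\partial f|$, $|\partial^2f|$, $|\partial(fh)|$ and $fh^2$ are bounded in $x$. Then, for bounded $a=a(O)$,*
$$\mathbb E[a(d_1-\mu_Q)^2]=\frac{\mathbb Ea}{n_1}+\frac1{n_1^2b^2}\,\mathbb E\Big[S_1^{-2}\!\int a\Big\{\partial^2f-2\partial(fh)+\Big(1+\frac2{\nu_2}\Big)fh^2\Big\}do\Big].\tag{2.2}$$
*If $h=\partial\log f$, then $\mathbb E[a(d_1-\mu_Q)]=0$, and the expression in braces equals $f\{-\partial^2\log f+2h^2/\nu_2\}$.*

*Proof.* Fix $o$, $S_1$ and $S_2$, and let $Z=\bar X_{Q(o)}-\mu_{Q(o)}$. Expand $d_1-\mu_Q$ and its square, and apply Stein's identities
$$\mathbb E[Z\varphi(Z)]=\mathbb E\varphi'/n_1,\qquad\mathbb E[Z^2\varphi(Z)]=\mathbb E\varphi/n_1+\mathbb E\varphi''/n_1^2 .$$
Here $d/dZ=(bS_1)^{-1}\partial$. Integrate over $o$. Finally, $S_2$ is independent of $(\bar X,S_1,O)$, with $\mathbb ES_2^2=1$ and $\mathbb ES_2^4=1+2/\nu_2$. ∎

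## 3 The minimax procedure

Apart from smoothing, our rule draws $B$ and selects uniformly among the treatments whose sample means are within $BS_1\sqrt{L/m}$ of the largest. Related smooth rules for choosing a near-maximal coordinate were studied by Epasto et al. (2020).

In this section $C$ and the $O(\cdot)$ constants are absolute. Put $\varepsilon=L^{-1/3}$. Fix a smooth nondecreasing function $\chi_0$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and let $\chi(z)=\chi_0(z/\varepsilon)$. Let $U$ have a fixed smooth density on $\mathbb R$ supported in $[0,1]$. With $U_1,\dots,U_k$ independent and uniform on $(0,1)$, define the smoothed maximum
$$M(x)=\mathbb E\max_i(x_i-\varepsilon U_i).$$
Draw $B$ and $U$ independently of each other and of the data, and set
$$T=M(x)-B-\varepsilon U,\qquad G=\sum_i\chi(x_i-T),\qquad h=\frac1G\sum_i\chi'(x_i-T).$$
Since $T\le\max_ix_i$, we have $1\le G\le k$. Select treatment $i$ with probability $q_i=\chi(x_i-T)/G$, and estimate $\mu_Q$ by
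$$d^*=\frac{n_1d_1+n_2\bar Y}{N}=d_M-\frac{S_2^2\,h}{NbS_1}.\tag{3.1}$$
The correction is an empirical version of Tweedie's formula (see Efron, 2011).

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, for $O=(T,Q)$ and $a=1$, the integral in (2.2) is at most $L+C_0\varepsilon^{-2}$ for every $x$.*

*Proof.* The density $p$ of $B+\varepsilon U$ is smooth and supported in $[0,1+\varepsilon]$, and
$$p\le2,\qquad p'\ge-2,\qquad|p'|\le C/\varepsilon,\qquad\int|p''|\le C/\varepsilon .$$
The output density is $f(T,i\mid x)=p(M-T)q_i$. The derivative $M_i=\partial_iM$ is the probability that $x_i-\varepsilon U_i$ is the largest term. Hence $M_i\ge0$, $\sum M_i=1$ and $0\le\partial_i^2M\le1/\varepsilon$.

Also $|\chi'|\le C/\varepsilon$, $|\chi''|\le C/\varepsilon^2$ and $\chi'^2\le C\chi/\varepsilon^2$. The last bound follows from Taylor's formula and $\chi\ge0$.

Regard $G$ and $h$ as functions of $T$. Since $h=-\partial_T\log G\ge0$,
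$$\int_{-\infty}^Mh\,dT\le\log k,\qquad\int_{-\infty}^M\frac hG\,dT\le1.\tag{3.2}$$
With $\chi_i=\chi(x_i-T)$, differentiation gives
$$\partial_iq_i=\frac{\chi_i'(1-q_i)}G,\qquad\partial_i^2q_i=(1-q_i)\Big(\frac{\chi_i''}G-\frac{2\chi_i'^2}{G^2}\Big),\qquad\partial_ih=\frac{\chi_i''-h\chi_i'}G .$$
As $\sum\chi_i''/G-h^2=-\partial_Th$, it follows that
$$\sum_i\{\partial_i^2q_i-2\partial_i(q_ih)+q_ih^2\}=-\partial_Th+O\Big(\frac1{\varepsilon^2}+\frac h{\varepsilon G}\Big).$$
In (2.2) this sum is multiplied by $p(M-T)$. The terms in which $p(M-T)$ is differentiated add up to
$$\sum_i\{q_i(p''M_i^2+p'\partial_i^2M)+2p'M_i(\partial_iq_i-q_ih)\}=O\Big(|p''|+\frac{|p'|}\varepsilon+\frac{|p'|h}G\Big),$$
where we used $q_i\le1/G$. Moreover, $h^2\le k\sum\chi_i'^2/G^2\le Ck/\varepsilon^2$, so $2h^2/\nu_2=O(\varepsilon^{-2})$. These bounds also verify the hypotheses of Lemma 2.2.

By (3.2), all the remainders integrate to $O(\varepsilon^{-2})$. The main term is
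$$-\int p(M-T)\,\partial_Th\,dT=-\int p'(M-T)\,h\,dT\le2\log k=L.\qquad∎$$

We complete the definition of the procedure by choosing
$$b^2=\frac{\nu_1}{\nu_1-2}\cdot\frac{L+C_0\varepsilon^{-2}}m.\tag{3.3}$$

**Theorem 3.1.** *(i) Let $k\to\infty$, with $n_1$, $n_2$ and $m\in(0,N)$ varying arbitrarily. For any procedures that lose at most $m$ observations, and any fixed nondecreasing $\rho:[0,\infty)\to[0,\infty)$,*
$$\liminf_{k\to\infty}\ \sup_\theta\,\mathbb E_\theta\,\rho\big(D\sqrt{m/L}\big)\ \ge\ \mathbb E\rho(B).$$

*(ii) For all $k\ge6$ and $0<m<n_1$, the procedure (3.1), (3.3) loses at most $m$ observations. Moreover, $D\sqrt{m/L}\le B+\zeta$, where $\zeta\ge0$ and*
$$\sup_\theta\mathbb E_\theta\zeta\le C\big(L^{-1/3}+m/n_1\big).$$
*Thus, if $m/n_1\to0$, this one procedure attains the bound in (i) for every bounded or Lipschitz $\rho$.*

*Proof.* (i) Approximating $\rho$ from below, we may assume that it is bounded and continuous, hence uniformly continuous. The claim is trivial if $\rho$ is constant on $[0,1]$. Otherwise $\bar r=\int_0^1\rho$ exceeds $r=\mathbb E\rho(B)$, and we put
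$$v(y)=\frac{\bar r-\rho(y)}{\bar r-r},\qquad y\ge0 .$$
Then $H'(1)=0$ and $H(1)=\tfrac12\mathbb Ev(B)=\tfrac12$. As $H'$ is concave on $[0,\infty)$, this is the maximum of $H$.

Apply Lemma 2.1 with $b=\sqrt{L/m}$. Part (ii) and the risk bound $1/(N-m)$ give $\mathbb Ev(y_Q)\le1$. Since $y_Q=D/b+\min_iy_i$, part (i) gives $\mathbb Ev(D/b)\le1+o(1)$. That is, $\mathbb E\rho(D/b)\ge r-o(1)$. The supremum over $\theta$ is at least this prior average.

(ii) We have $\mathbb ES_1^{-2}=\nu_1/(\nu_1-2)$. Lemmas 2.2 and 3.1 therefore give $\mathbb E(d_1-\mu_Q)^2\le1/n_1+m/n_1^2$. Given the first stage, $\bar Y-\mu_Q$ has mean zero and variance $1/n_2$. Hence
$$R(\theta,d^*)\le\frac1N+\frac m{N^2}\le\frac1{N-m}.$$

Let $i_0$ be the index of a best treatment. Since $x_Q\ge T-\varepsilon\ge\max_ix_i-B-3\varepsilon$,
$$D\le bS_1(B+3\varepsilon)+|\bar X_{i_0}-\mu_{i_0}|+|d_1-\mu_Q|+\frac{S_2^2h}{n_1bS_1}.$$
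Multiply by $\sqrt{m/L}$. We have $b\sqrt{m/L}=1+O(\varepsilon)$ and $\mathbb E|S_1-1|=O(\varepsilon)$, so the first term differs from $B$ by $O(\varepsilon)$ in mean absolute value. The next two terms have means $O(L^{-1/2})$. By (3.2) and $p\le2$, we have $\mathbb E(h\mid x)\le L$, so the last term has mean $O(m/n_1)$. The final assertion follows because $B$ has a continuous distribution. ∎

**Corollary 3.1.** *Let $k\to\infty$ and $n_1\Delta^2/\log k\to\infty$. The infimum of the maximum risk over all procedures with $\sup_\theta\mathbb E_\theta D\le\Delta$ is*
$$\Big\{N-(1+o(1))\frac{2\log k}{9\Delta^2}\Big\}^{-1}.$$

*Proof.* Apply Theorem 3.1 with $\rho(y)=y$ and $m=(1\pm\eta)L/(9\Delta^2)$, and let $\eta\to0$. ∎

## 4 The minimax risk and the UMVCUE

Fix $\delta\in(0,1)$. Let $R^*$ be the infimum of the maximum risk over all procedures that satisfy
$$\sup_\theta\mathbb P_\theta(D>\Delta)\le\delta.\tag{4.1}$$
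Put $m_0=L/\Delta^2$.

If $m_0/n_1\to t>1$, then (4.1) cannot be met for large $k$. Indeed, at $\mu=0$ some index $i$ is selected with probability at most $1/k$. By the Neyman-Pearson lemma, this probability still tends to zero when $\mu_i$ is raised to just above $\sigma\Delta$. The next theorem therefore covers the whole feasible range except its endpoint $t=1$.

**Theorem 4.1.** *Let $k\to\infty$, $m_0/n_1\to t\in[0,1)$ and $m_0/N\to\tau$. Then*
$$R^*=\frac1N+\frac{m_0}{N^2}\{\Gamma(\delta,\tau)+o(1)\},\qquad\Gamma(\delta,\tau)=\sup_{0<\kappa<1}\Big\{\frac{(1-\delta)\kappa}{1-\tau\kappa}-\frac{\delta\kappa^2}{1-\kappa+\tau\kappa^2}\Big\}.\tag{4.2}$$
*In particular, $\Gamma(\delta,0)=(1-\sqrt\delta)^2$. The same expansion holds if the infimum is restricted to designs with $n_1$ first stage observations on every treatment, each used with its UMVCUE.*

*Proof.* **Step 1: the lower bound.** Fix $\kappa\in(0,1)$ and $\eta>0$, and put $K=\kappa^2/(1-\kappa)$. In Lemma 2.1, take $b=(1+\eta)\Delta$, with $v=\kappa$ on $[0,1]$ and $v=-K$ on $(1,\infty)$. Then $\max H=\kappa/2+\kappa^2/(2K)=1/2$ and $m=m_0/(1+\eta)^2$. By (4.1) and Lemma 2.1(i), the event
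$$A=\{L^{-1/3}\le y_Q\le1-L^{-1/3}\}$$
has probability at least $1-\delta-o(1)$.

For large $k$, the negative log posterior density of $y_Q$ has second derivative at least $L(N/m-\kappa)\ge L(1-\kappa)$. A density $e^{-\psi}$ with $\psi''\ge c>0$ has variance at most $1/c$ (Brascamp and Lieb, 1976). So a conditionally independent posterior draw $\tilde y$ satisfies $\mathbb E(\tilde y-y_Q)^2=O(1/L)$, and
$$\mathbb E[(\kappa-\bar v)I(A)]\le(\kappa+K)\,\mathbb P(|\tilde y-y_Q|\ge L^{-1/3})\to0 .$$

Now $1/(N-m\bar v)=1/N+(m/N^2)\,\bar v/(1-m\bar v/N)$. The last factor is increasing and uniformly Lipschitz for $\bar v\in[-K,\kappa]$. Thus Lemma 2.1(ii) gives
$$R^*\ge\frac1N+\frac m{N^2}\Big\{\frac{(1-\delta)\kappa}{1-m\kappa/N}-\frac{\delta K}{1+mK/N}-o(1)\Big\}.$$
Let $k\to\infty$, then $\eta\to0$, and optimize over $\kappa$.

**Step 2: the selection rule.** As in Tian and Taylor (2018), we add noise before selecting. The noise law will be chosen from the data. Take $b=\Delta$ in (2.1) and write $t_k=m_0/n_1$. Fix $\eta\in(0,1)$, and put
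$$J=\lceil\eta^{-2}\rceil,\qquad c_j=\sqrt{1-t}+j\eta,\qquad u(c)=\frac c{c^2+t}.$$
Note that $0<u(c_j)\le1$. Below, constants may depend on $\eta$ and $t$, and all error terms are uniform in $x$ and $\theta$.

Let $g_1,\dots,g_k$ be independent centred normal variables with variance $1/L$. Let $\Lambda_c=\max_i(x_i+cg_i)$, attained at $Q_c$. With independent standard normal variables $\omega_j$, define
$$\gamma_j(x)=\eta^{-1}\mathbb E(\Lambda_{c_{j+1}}-\Lambda_{c_j}\mid x),\qquad\hat\gamma_j=\gamma_j(x)+L^{-1/4}\omega_j,\qquad1\le j\le J .$$
We have $\Lambda_{c'}\ge\Lambda_c+(c'-c)g_{Q_c}$ for all $c,c'$. Also $\operatorname{Var}(\Lambda_c\mid x)\le c^2/L$, by the Gaussian Poincaré inequality. Consequently
$$g_{Q_{c_j}}-o_P(1)\le\hat\gamma_j\le g_{Q_{c_{j+1}}}+o_P(1).\tag{4.3}$$
Further, $\partial_i\mathbb E(\Lambda_c\mid x)=\mathbb P(Q_c=i\mid x)$, whose derivative in $x_i$ is at most the maximal density of $cg_i$. Hence
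$$\partial_i\gamma_j=O(1),\qquad\partial_i^2\gamma_j=O(\sqrt L).\tag{4.4}$$

Let $j$ be the largest index with $\hat\gamma_j\le u(c_j)$, and let $j=0$ if there is none. If $j=J$, use noise of type 1. Otherwise use type 1 with probability $1-\delta$ and type 2 with probability $\delta$. In each case, $Q$ maximizes $W_i=x_i+F(g_i)$, with $F$ defined as follows.

*Type 1.* Put $F(g)=c_jg$, $w\equiv c_j^{-2}$ and $w^*=c_j^{-2}$.

*Type 2.* Put
$$c=c_{j+2},\qquad\beta=(1-\eta)u(c_{j+1}),\qquad s_j=\frac{(1-\eta)\beta^2}{c^2(1-\beta^2)},\qquad w^*=-s_j .$$
Choose a smooth $w:\mathbb R\to[-s_j,c^{-2}]$ that equals $-s_j$ on $[\beta,1]$ and equals $c^{-2}$ outside a small neighbourhood of $[\beta,1]$. Since $s_j(1-\beta^2)<\beta^2/c^2$, the neighbourhood can be taken so small that $\Psi(g)=\int_0^g2zw(z)\,dz$ is positive for $g\ne0$. Define
$$F(g)=\int_0^g\frac{|z|}{\sqrt{\Psi(z)}}\,dz .$$
Then $F$ is smooth, $F'\ge c$, and the first three derivatives of $F$ are bounded.

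For type 2, $F(g)-cg$ is nondecreasing, so $g_Q\ge g_{Q_c}$ almost surely. The definition of $j$ gives $\hat\gamma_{j+1}>u(c_{j+1})>\beta$. Also $\mathbb P(\max_ig_i>1)\to0$. By (4.3), the probability that type 2 is used and $g_Q\notin[\beta,1]$ therefore tends to zero. Covering both types,
$$\mathbb P\{w(g_Q)\ne w^*\mid x\}\to0.\tag{4.5}$$

**Step 3: the shortfall.** Let $Z_i=(\bar X_i-\mu_i)/\Delta$, which has variance $t_k/L$. For a fixed grid point $c$, put $E_i=Z_i+cS_1g_i$. The index $Q_c$ maximizes $\mu_i/\Delta+E_i$. Comparison with a best treatment shows that its shortfall is at most $\Delta\{E_{Q_c}+o_P(1)\}$.

For $c=c_0$, we have $\max_iE_i\le(t_k+c_0^2S_1^2)^{1/2}+o_P(1)=1+o_P(1)$.

For any grid point $c$, the variables $Z_i-t_kg_i/(cS_1)$ are independent of $(E_1,\dots,E_k)$ given $S_1$. The one with index $Q_c$ is thus $o_P(1)$, and
$$E_{Q_c}=g_{Q_c}/u(c)+o_P(1).$$
When $c=c_j$ for the chosen index $j\ge1$, this is at most $1+o_P(1)$, by (4.3). The grid is finite, and type 2 has probability at most $\delta$. Hence, for every $\eta'>0$,
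$$\sup_\theta\mathbb P_\theta\{D>(1+\eta')\Delta\}\le\delta+o(1).\tag{4.6}$$

**Step 4: the risk.** Let $O$ consist of $\hat\gamma$, the type and $W$. Write the density of $F(g_i)$ as $e^{-V}$. Then $V(F(g))=Lg^2/2+\log F'(g)+\text{const}$. For both types $(g/F')'=wF'$, so
$$V'(F(g))=Lg/F'(g)+O(1),\qquad V''(F(g))=Lw(g)+O(1).$$
Up to terms free of $x$,
$$\log f(o\mid x)=-\frac{\sqrt L}2\sum_{l=1}^J(\hat\gamma_l-\gamma_l(x))^2-\sum_{i=1}^kV(W_i-x_i).$$
Take $h=\partial\log f$. By (4.4), (4.5) and $\mathbb E\max_ig_i^2=O(1)$,
$$\mathbb E\big(|\partial^2\log f+Lw^*|\mid x\big)=o(L),\qquad\mathbb E(h^2\mid x)=O(L^2).$$
Also $L^2/\nu_2\to0$ and $\mathbb E|S_1^{-2}-1|\to0$. Lemma 2.2 therefore gives
$$\mathbb E[a(d_1-\mu_Q)^2]=\frac{\mathbb E[a(1+t_kw^*)]}{n_1}+o\Big(\frac{m_0}{n_1^2}\Big)\sup|a|.\tag{4.7}$$

We have $1/s_j>(c_{j+1}^2+t)^2-c_{j+1}^2\ge t$. So $1+t_kw^*$ is bounded away from zero for large $k$. Put
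$$\alpha=\frac{n_1}{n_1+n_2(1+t_kw^*)}=O(n_1/N),\qquad d=\alpha d_1+(1-\alpha)\bar Y .$$
Using (4.7) with $a=\alpha^2$, we obtain
$$R(\theta,d)=\mathbb E\frac{1+t_kw^*}{N+n_2t_kw^*}+o\Big(\frac{m_0}{N^2}\Big)=\frac1N+\frac{m_0}{N^2}\Big\{\mathbb E\frac{w^*}{1+(t-\tau)w^*}+o(1)\Big\}.$$
Given $j<J$, the last expectation equals
$$\frac{1-\delta}{c_j^2+t-\tau}-\frac\delta{1/s_j-t+\tau}.\tag{4.8}$$
Given $j=J$, it equals $1/(c_J^2+t-\tau)$, which tends to $0\le\Gamma(\delta,\tau)$ as $\eta\to0$.

Let $\eta\to0$ along any sequence of indices $j$ for which $1/(c_j^2+t)\to\kappa\in[0,1]$. Then $1/s_j-t\to(1-\kappa)/\kappa^2$. So (4.8) tends to the expression in braces in the definition of $\Gamma$, read as a limit at $\kappa=0,1$. By compactness, the maximum of (4.8) over $j$ has upper limit at most $\Gamma(\delta,\tau)$.

**Step 5: conclusion.** Run the construction with $\Delta/(1+\eta')$ and $\delta-\eta'$ in place of $\Delta$ and $\delta$, where $\eta'$ is small. By (4.6), it satisfies (4.1) for large $k$. Let $k\to\infty$, then $\eta\to0$, then $\eta'\to0$. For $\tau>0$, the function $\Gamma$ is continuous. For $\tau=0$, the supremum is attained at $\kappa=1-\sqrt\delta$ and equals $(1-\sqrt\delta)^2$, which is continuous in $\delta$. This proves (4.2).

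Finally, Lemma 2.2 with $a=\alpha I(Q=q)$ shows that $d$ is exactly conditionally unbiased. Given $Q=q$, the data and the auxiliary variables form a full rank exponential family. The statistic consisting of $d_M$, the means $\bar X_i$ for $i\ne q$, and the total sum of squares is complete and sufficient. Conditioning $d$ on it gives the UMVCUE and does not increase the risk. ∎

## 5 Concluding Remarks

For two treatments, selection costs no observations under any location invariant design. For many treatments and a long first stage, the least possible loss is the following fraction of the $2\log k/\Delta^2$ observations lost by sample splitting.

| Requirement for all $\theta$ | Limiting fraction |
|---|---|
| $\mathbb E_\theta D\le\Delta$ | $1/9$ |
| $\mathbb P_\theta(D>\Delta)\le0.10$ | $0.468$ |
| $\mathbb P_\theta(D>\Delta)\le0.05$ | $0.603$ |
| $\mathbb P_\theta(D>\Delta)\le0.01$ | $0.810$ |

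The lower bounds remain valid when $\sigma$ is known and the discarded treatments may be sampled any number of times. So, to the accuracy of Theorem 4.1, nothing is gained by knowing the variance, by sampling sequentially, or by giving up conditional unbiasedness.

For $k\ge3$ our sharp results are asymptotic, and the error bound in Theorem 3.1(ii) decreases slowly. As in Masihuddin and Misra (2023), the risk is averaged over the selected index. We have not determined the exact minimax risk for a fixed $k\ge3$, or the sharp constant for a general $\rho$ when $m$ is comparable with $n_1$.

## References

Bakshi, S., Gao, L., Gao, Z., and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

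Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters*, 8:273–278.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614.

Epasto, A., Mahdian, M., Mirrokni, V., and Zampetakis, M. (2020). Optimal approximation-smoothness tradeoffs for soft-max functions. *Advances in Neural Information Processing Systems*, 33.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79.

Lu, X., Sun, A., and Wu, S. S. (2013). On estimating the mean of the selected normal population in two-stage adaptive designs. *Journal of Statistical Planning and Inference*, 143:1215–1220.

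Masihuddin and Misra, N. (2023). On estimating the selected treatment mean under a two-stage adaptive design. arXiv:2301.09124.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110:597–614.

Robertson, D. S. and Glimm, E. (2019). Conditionally unbiased estimation in the normal setting with unknown variances. *Communications in Statistics - Theory and Methods*, 48:616–627.

Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: a Bayes and minimax approach. *IMS Lecture Notes - Monograph Series*, 8:386–399.

Stallard, N. and Kimani, P. K. (2018). Uniformly minimum variance conditionally unbiased estimation in multi-arm multi-stage clinical trials. *Biometrika*, 105:495–501.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium*, 1:197–206.

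Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics*, 46:679–710.

Xu, J., Qian, J., and Gao, Z. (2025). MUSE: Multi-treatment experiment design for winner selection and effect estimation. arXiv:2510.04489.
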